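# A Menshov–Rademacher threshold for orthogonal errors in primal-dual splitting with a smooth composite term

Claude

*Autonomous unpublished manuscript*

**Abstract**

Condat's primal-dual algorithm for minimizing $F(x)+G(x)+H(Lx)$ converges weakly when its errors are absolutely summable. We study how far this hypothesis can be weakened for errors that partly cancel. Suppose that $H$ has a Lipschitzian gradient, or that $G$ has one and $L$ is surjective. Then pairwise orthogonal errors $e_n$ are tolerated whenever $\sum\|e_n\|^2\log^2 n<+\infty$. The same condition on the second moments gives almost sure convergence for uncorrelated random errors. Our main result is a matching lower bound. Take any orthogonal sequence with nonincreasing norms, whose closed span has infinite codimension, and for which this series diverges. We construct a smooth convex problem on which these errors drive the iterates to infinity. The construction applies already to gradient descent, and even when $\sum e_n$ converges unconditionally.

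## 1 Introduction – Problem Formulation

Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces. We write $\Gamma_0(\mathcal X)$ for the proper, lower semicontinuous, convex functions on $\mathcal X$, and use the notation of [3] for conjugates, subdifferentials and proximity operators. Condat [1] considers the problem

$$\text{Find }\hat x\in\operatorname*{argmin}_{x\in\mathcal X}\ F(x)+G(x)+H(Lx),\tag{1}$$

under the following assumptions, which we keep throughout:

- $F:\mathcal X\to\mathbb R$ is convex and differentiable, with $\beta$-Lipschitz gradient.
- $G\in\Gamma_0(\mathcal X)$, $H\in\Gamma_0(\mathcal Y)$, and $L:\mathcal X\to\mathcal Y$ is linear and bounded.
- The following primal-dual system has a solution $(\hat x,\hat y)$:

$$0\in\nabla F(\hat x)+\partial G(\hat x)+L^*\hat y,\qquad 0\in\partial H^*(\hat y)-L\hat x.\tag{2}$$

The convergence theorem of [1] allows absolutely summable errors in $\nabla F$ and in the two proximity operators. If only the norms of the errors are known, nothing better is possible: on a constant objective, errors with a common direction add up.

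The next case to consider is that of pairwise orthogonal errors. Their series converges as soon as $\sum\|e_n\|^2<+\infty$, so one may expect this condition to suffice for the algorithm too. We prove that it does not. For orthogonal errors with nonincreasing norms, the threshold is

$$\sum_{n\ge1}\|e_n\|^2\log^2n<+\infty\tag{3}$$

on each of the following two classes of problems (Corollary 2 gives the precise statement):

- **(S1)** $H$ is real-valued and differentiable, with Lipschitz gradient.
- **(S2)** $G$ is real-valued and differentiable, with Lipschitz gradient, and $L$ is surjective.

These classes contain three cases singled out in [1]:

- the forward-backward method, for which $H=0$;
- the alternative to it obtained with $G=0$ and $L=I$;
- a least-squares term treated as $H\circ L$.

Condition (3) is the Menshov–Rademacher condition for the almost everywhere convergence of orthogonal series [13]. Here it arises in a deterministic question, with a series $\sum e_n$ that may well converge.

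Sect. 2 recalls the algorithm and discusses earlier work. The lower bound is proved in Sect. 3 and the matching convergence theorem in Sect. 4. Sect. 5 covers the other algorithms of [1] and shows that (3) is not sufficient for all problems (1).

## 2 The Algorithm and its Error Terms

**Algorithm 1** ([1]). From $(x_0,y_0)\in\mathcal X\times\mathcal Y$, compute for $n\ge0$

$$\left|\begin{array}{l}
\tilde x_{n+1}=\operatorname{prox}_{\tau G}\big(x_n-\tau(\nabla F(x_n)+e_{F,n})-\tau L^*y_n\big)+e_{G,n},\\
\tilde y_{n+1}=\operatorname{prox}_{\sigma H^*}\big(y_n+\sigma L(2\tilde x_{n+1}-x_n)\big)+e_{H,n},\\
(x_{n+1},y_{n+1})=\rho_n(\tilde x_{n+1},\tilde y_{n+1})+(1-\rho_n)(x_n,y_n).
\end{array}\right.$$

The parameters are always those permitted by [1, Theorem 1]:

$$\tau,\sigma>0,\qquad \kappa:=\frac1\tau-\sigma\|L\|^2>\frac\beta2,\qquad 0<\underline\rho\le\rho_n\le1.\tag{4}$$

We measure cancellation by sums over sliding windows. Let $I_i=\{2^i,\dots,2^{i+1}-1\}$. For a sequence $(e_n)$ in a Hilbert space, $0\le j<i$ and $m\in\mathbb Z$, set

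$$E^i_{m,j}=\sum_{k\in I_i,\ m\le k<m+2^j}e_k,\qquad
\lambda_{i,j}=\Big(2^{-j}\sum_{m\in\mathbb Z}\|E^i_{m,j}\|^2\Big)^{1/2},\qquad
\Lambda_i=\sum_{j=0}^{i-1}\lambda_{i,j}.$$

We call $(e_n)$ *cancelling* if

$$\sum_{i\ge1}\big(\Lambda_i^2+\lambda_{i,i-1}\big)<+\infty.\tag{5}$$

We call it *admissible* if it is the sum of a cancelling sequence and an absolutely summable one.

Each $\lambda_{i,j}$ is a seminorm in $(e_n)$, so the admissible sequences form a vector space. Bounded linear maps preserve admissibility. Admissible sequences are square summable, because $\lambda_{i,0}^2=\sum_{k\in I_i}\|e_k\|^2$.

### 2.1 Relationship to Existing Results

#### 2.1.1 Deterministic errors

Absolute summability appears in Rockafellar's analysis of the proximal point method [4]. It is the hypothesis used for forward-backward splitting in [5], and hence in [1, 2]. Later analyses of inexact splitting, such as [6, 7], also constrain the size of each error. Conditions on window sums are classical in stochastic approximation [8], but there the step sizes vanish.

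The closest result we know is due to Atchadé, Fort and Moulines [9, Theorem 2]. In finite dimension and with a constant step $\tau\le1/\beta$, it gives convergence of the forward-backward method if the three series

$$\sum e_n,\qquad\sum\|e_n\|^2,\qquad\sum\langle Tx_n,e_n\rangle$$

converge, where $T$ is the exact iteration map. The third series depends on the unknown trajectory. Theorem 1 shows that in Hilbert space it cannot be omitted, even for orthogonal errors. Theorem 2 replaces it by a condition on the errors alone.

#### 2.1.2 Random errors

The stochastic primal-dual results of [10, 11] rest on conditional moments given the past. In particular, conditionally unbiased gradient errors with summable conditional variances are tolerated [11]. Corollary 1 requires only that the errors be uncorrelated.

For uncorrelated random errors, the need for the factor $\log^2n$ already follows from Menshov's divergent orthogonal series [13], with $F=G=H=0$. In that example the error series itself diverges. In Theorem 1 it can converge unconditionally, and the divergence is produced by the objective function.

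#### 2.1.3 Origin of the tools

The kernel in Sect. 3 has odd increments of order $\log|l|/l$. This is reminiscent of the Hilbert matrix used in proofs of Menshov's theorem [13].

In Sect. 4, the metric $P$ is that of [1], where it is credited to He and Yuan [12]. The dyadic argument of Lemma 3 is a discrete relative of Young integration and of the sewing lemma in Besov spaces [14]. The three-point inequality for subgradients is the one behind the Brezis–Haraux property [3].

## 3 Divergence Proof

Our main result is the following lower bound.

**Theorem 1.** *Let $\beta>0$, $L$, $\tau$, $\sigma$ and $(\rho_n)$ satisfy (4). Let $(e_n)_{n\ge0}$ be pairwise orthogonal vectors of $\mathcal X$ with nonincreasing norms, whose closed span has infinite codimension. Suppose that*

$$\boxed{\ \sum_{n\ge1}\|e_n\|^2\log^2n=+\infty.\ }\tag{6}$$

*Then there is a closed convex set $\Omega\subset\mathcal X$ containing $0$ with the following property. Set*

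$$F=\tfrac\gamma2\operatorname{dist}(\cdot,\Omega)^2,\quad\gamma=\min(\beta,1/\tau),\qquad G=0,\qquad H=0.$$

*Then Algorithm 1, started at the solution $(0,0)$ of (2) with $e_{F,n}=e_n$ and $e_{G,n}=e_{H,n}=0$, satisfies $\|x_n\|\to+\infty$.*

The proof constructs a convex set along which $N$ orthonormal perturbations produce a displacement of order $\sqrt N\log N$, instead of $\sqrt N$. We denote by $(b_l)_{l\in\mathbb Z}$ the canonical basis of $\ell^2(\mathbb Z)$.

**Lemma 1.** *Let $A\ge0$. Define $\psi(0)=0$ and $\psi(l)=A+\log^2(1+|l|)$ for $l\in\mathbb Z\setminus\{0\}$. The sequences $v_m:l\mapsto\psi(l)-\psi(l-m)$ belong to $\ell^2(\mathbb Z)$. Moreover, there is $K_A>0$ such that, for all $k,m\in\mathbb Z$ and $N\ge1$,*

$$\langle b_k,v_m-v_k\rangle=-\psi(m-k),\tag{7}$$

$$|\langle v_k-v_{k-1},v_m-v_k\rangle|\le K_A\,\psi(m-k),\tag{8}$$

$$\|v_N\|^2\ge\tfrac12N\log^2(1+N).\tag{9}$$

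*Proof.* In this proof, $C$ denotes constants depending only on $A$. Let $d(l)=\psi(l+1)-\psi(l)$. Then

$$d(-1-l)=-d(l),\qquad 0\le d(l)\le C\,\frac{\log(2+l)}{1+l}\quad(l\ge0).$$

Thus $d\in\ell^2(\mathbb Z)$. Each $v_m$ is, up to sign, a finite sum of translates of $d$, so $v_m\in\ell^2(\mathbb Z)$. Evaluating $v_m-v_k$ at $l=k$ gives (7).

For $2N\le l<3N$, factoring the difference of squares gives

$$v_N(l)=\log\frac{1+l}{1+l-N}\,\big(\log(1+l)+\log(1+l-N)\big)\ge2\log(3/2)\log(1+N).$$

This implies (9).

For (8), put $n=m-k$. The case $n=0$ is trivial. We shift the summation index by $k$ and pair $l$ with $-1-l$, which gives

$$\langle v_k-v_{k-1},v_m-v_k\rangle=\sum_{l\in\mathbb Z}d(l)\big(\psi(l)-\psi(l-n)\big)=T(n)-T(0),$$

where

$$T(n)=\sum_{l\ge0}d(l)\big(\psi(l+1+n)-\psi(l-n)\big).$$

We have $T(0)=\sum_{l\ge0}d(l)^2<+\infty$ and $T(-1-n)=-T(n)$. Also, $\psi(n)\ge\log^2(1+|n|)\ge\log^22$ for $n\ne0$. It therefore suffices to prove that $0\le T(n)\le C\log^2(1+n)$ for $n\ge1$.

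Fix $n\ge1$ and set

$$D(l)=\log\frac{2+l+n}{1+|l-n|}\le\frac{1+2\min(l,n)}{1+|l-n|}.$$

For $l\ge0$,

$$0\le\psi(l+1+n)-\psi(l-n)\le2\log(2+l+n)\,D(l)+A\,\mathbf 1_{l=n}.$$

Hence

$$0\le T(n)\le C+C\sum_{l\ge0}\log^2(2+l+n)\,\frac{D(l)}{1+l}.$$

We split this sum into three ranges.

- For $l\le n/2$, we have $D(l)/(1+l)\le2/(1+n/2)$, and there are at most $1+n/2$ terms.
- For $n/2<l\le2n$, we have $1/(1+l)\le2/n$. By Stirling's formula, the sum of $D(l)$ over this range is at most $2\sum_{t=1}^{n+1}\log(3(n+1)/t)\le Cn$.
- For $l>2n$, we have $D(l)\le6n/l$, so this range contributes at most $6n\sum_{l>2n}l^{-2}\log^2(2+2l)$.

Each range contributes at most $C\log^2(1+n)$, which proves (8). $\square$

After multiplying $v_m$ by a small constant $c$, the term (7) is of order $c$ and the term (8) is of order $c^2$. The first then dominates, which lets us build normal vectors to a convex set. The constant $A$ compensates for the memory caused by short steps.

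**Lemma 2.** *Let $h\in\,]0,1]$. There are $c_h>0$ and points $p_0=0,p_1,p_2,\dots$ of $\ell^2(\mathbb Z)$ such that*

$$\|p_N\|^2\ge c_hN\log^2(1+N)\qquad(N\ge1),$$

*and such that the following holds. For any numbers $h_k\in[h,1]$, the vectors*

$$g_0=0,\qquad g_k=(1-h_{k-1})g_{k-1}+b_k-(p_k-p_{k-1})\quad(k\ge1)$$

*satisfy $\langle g_k,p_m-p_k\rangle\le0$ for all $k,m\ge0$.*

*Proof.* Set

$$S=\sum_{t\ge1}(1-h)^t\log^2(1+t),\qquad A=\frac{4S}h,\qquad\theta=\frac{h^2}8,\qquad c=\frac{\theta}{K_A}.$$

Take $p_m=cv_m$, with $v_m$ from Lemma 1. The bound on $\|p_N\|$ follows from (9).

Let $u_l=b_l-(p_l-p_{l-1})$. By (7) and (8),

$$-c(1+\theta)\psi(m-l)\le\langle u_l,p_m-p_l\rangle\le-c(1-\theta)\psi(m-l).\tag{10}$$

Fix $k\ge1$ and $m\ne k$, the other cases being trivial. We have $g_k=\sum_{l=1}^k\pi_lu_l$, where $\pi_k=1$ and $0\le\pi_l\le(1-h)^{k-l}$. Let $\Pi=\sum_l\pi_l\le1/h$.

Since $\psi\ge A$ away from $0$, and $\pi_m\le1-h$ if $1\le m<k$,

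$$\sum_l\pi_l\psi(m-l)\ge A(\Pi-1+h),\qquad\sum_l\pi_l\psi(k-l)\le A(\Pi-1)+S.$$

We write $p_m-p_k=(p_m-p_l)-(p_k-p_l)$ and apply (10) to both terms:

$$\begin{aligned}
c^{-1}\langle g_k,p_m-p_k\rangle&\le-(1-\theta)A(\Pi-1+h)+(1+\theta)\big(A(\Pi-1)+S\big)\\
&=2\theta A(\Pi-1)-(1-\theta)Ah+(1+\theta)S\\
&\le\tfrac14Ah-\tfrac78Ah+2S=-\tfrac12S\le0.\qquad\square
\end{aligned}$$

*Proof of Theorem 1.* Set

$$h_n=\rho_n\tau\gamma,\qquad h=\underline\rho\,\tau\gamma,\qquad\alpha_i=\underline\rho\,\tau\|e_{2^{i+1}}\|.$$

Then $h_n\in[h,1]$. Let $(p_m)$ be given by Lemma 2 for this $h$.

*(i) Positioning the errors.* Let $\mathcal K=\bigoplus_{i\ge0}\ell^2(\mathbb Z)$. Put $\eta_0=0$. For $n\in I_i$, let $\eta_n$ be the vector $\alpha_ib_{n-2^i+1}$ of the $i$-th summand. These vectors are pairwise orthogonal, and $\|\eta_n\|\le\rho_n\tau\|e_n\|$.

Add to $\eta_n$ a multiple of the $n$-th basis vector of an additional summand $\ell^2(\mathbb N)$, so that the norm becomes exactly $\rho_n\tau\|e_n\|$. The resulting vectors are still pairwise orthogonal. Mapping them to $-\rho_n\tau e_n$ defines a linear isometry on their closed span. By the codimension hypothesis, it extends to a linear isometry of the separable space $\mathcal K\oplus\ell^2(\mathbb N)$ into $\mathcal X$.

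We may therefore regard $\mathcal K$ as a closed subspace of $\mathcal X$, with

$$-\rho_n\tau e_n\in\eta_n+\mathcal K^\perp.\tag{11}$$

*(ii) The set $\Omega$.* Let $k(i,n)$ be the number of elements of $I_i$ smaller than $n$. Let $\bar p_n\in\mathcal K$ have $i$-th component $\alpha_ip_{k(i,n)}$; only finitely many components are nonzero. Define

$$\bar g_0=0,\qquad\bar g_{n+1}=(1-h_n)\bar g_n+\eta_n-(\bar p_{n+1}-\bar p_n).\tag{12}$$

Fix $i$, and let $(g_k)$ be the sequence of Lemma 2 for the numbers $(h_{2^i+k})_{k\ge0}$. The $i$-th component of $\bar g_n$ is

- zero for $n\le2^i$;
- $\alpha_ig_{n-2^i}$ for $2^i\le n\le2^{i+1}$;
- a nonnegative multiple of $g_{2^i}$ for $n>2^{i+1}$.

In every case it is a nonnegative multiple of $g_{k(i,n)}$. Applying Lemma 2 in each component, we obtain

$$\langle\bar g_n,\bar p_m-\bar p_n\rangle\le0\qquad(m,n\ge0).\tag{13}$$

Set $\Omega=\overline{\operatorname{conv}}\{\bar p_m:m\ge0\}+\mathcal K^\perp$. This set is closed and convex, and it contains $\bar p_0=0$. The function $F$ is convex. Its gradient $\gamma(I-\operatorname{proj}_\Omega)$ is $\gamma$-Lipschitz, hence $\beta$-Lipschitz, and $(0,0)$ solves (2).

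*(iii) The iterates.* Since $H^*$ is the indicator function of $\{0\}$, we have $y_n=0$ for all $n$, and

$$x_{n+1}=x_n-h_n(x_n-\operatorname{proj}_\Omega x_n)-\rho_n\tau e_n.$$

We claim that $x_n=\bar p_n+\bar g_n+t_n$ with $t_n\in\mathcal K^\perp$. This holds for $n=0$. If it holds for $n$, then (13) gives $\operatorname{proj}_\Omega x_n=\bar p_n+t_n$. The claim for $n+1$ then follows from (11) and (12).

Because $0\in\Omega$,

$$\|x_n\|^2\ge\|\operatorname{proj}_\Omega x_n\|^2\ge\|\bar p_n\|^2\ge c_h\sum_{i:\ 2^{i+1}\le n}\alpha_i^2\,2^i\log^2(1+2^i).$$

Since the norms $\|e_k\|$ are nonincreasing,

$$\sum_{k\in I_{i+1}}\|e_k\|^2\log^2k\le2^{i+1}(i+2)^2\|e_{2^{i+1}}\|^2.$$

So (6) forces the lower bound on $\|x_n\|^2$ to tend to $+\infty$. $\square$

## 4 Convergence Proof

We now show that condition (6) cannot be weakened.

**Theorem 2.** *Suppose that (4) holds, together with (S1) or (S2). Suppose that $(\rho_ne_{F,n})$, $(\rho_ne_{G,n})$ and $(\rho_ne_{H,n})$ are admissible. Then the iterates of Algorithm 1 converge weakly to a solution of (2).*

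We use three standard facts [3].

- *Baillon–Haddad theorem.* If $J$ is convex with $\beta$-Lipschitz gradient, then $\|\nabla J(x)-\nabla J(x')\|^2\le\beta\langle\nabla J(x)-\nabla J(x'),x-x'\rangle$.
- *Closedness of the graph.* If $M$ is maximally monotone, $w_n\in Mz_n$, $z_n\rightharpoonup z$ and $w_n\to0$, then $0\in Mz$.
- *Opial's lemma.* A sequence converges weakly to a point of a nonempty set if its distance to each point of that set converges and all its weak sequential cluster points lie in the set.

The next lemma contains the main argument. Its second hypothesis compares the iterates with earlier iterates, and not only with a solution.

**Lemma 3.** *Let $(z_n)$ and $(\eta_n)$ be sequences in a Hilbert space, with $(\eta_n)$ admissible. Let $c,K>0$ and $q_n,\chi_n\ge0$, with $\sum\chi_n<+\infty$. Suppose that, for all $n$ and all $m\le k$,*

$$\|z_{n+1}\|^2+cq_n\le\|z_n\|^2+2\langle\eta_n,z_n\rangle+K\chi_n,\tag{14}$$

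$$\|z_{k+1}-z_m\|^2\le\|z_k-z_m\|^2+2\langle\eta_k,z_k-z_m\rangle+K(q_k+q_m).\tag{15}$$

*Then $\sum q_n<+\infty$ and $(\|z_n\|)$ converges.*

*Proof.* Write $\eta_n=e_n+e'_n$, with $(e_n)$ cancelling and $(e'_n)$ absolutely summable. The quantities $E^i_{m,j}$, $\lambda_{i,j}$ and $\Lambda_i$ refer to $(e_n)$. Fix an integer $\nu\ge2$ and set

$$Z=\max_{k\le2^{\nu+1}}\|z_k\|,\qquad Q=\sum_{k<2^{\nu+1}}q_k.$$

For $2\le i\le\nu$, set

$$Q_i=\sum_{k\in I_{i-1}\cup I_i}\big(2Kq_k+4Z\|e'_k\|\big).$$

Below, constants $C$ do not depend on $\nu$. In particular, $\sum_{i=2}^\nu Q_i\le C(Q+Z)$.

*(i) Increments of the trajectory.* Fix $i$. For $0\le j\le i-2$, write $B=2^j$. Let $M_j$ be the set of integers $m$ with $\{m,\dots,m+B-1\}\subset I_{i-1}\cup I_i$. Define

$$\Phi(m,B)=\sum_{k=m}^{m+B-1}\langle e_k,z_k-z_m\rangle,$$

$$U_j=\frac1B\sum_{m\in M_j}|\Phi(m,B)|,\qquad S_j=\frac1B\sum_{m\in M_j}\|z_{m+B}-z_m\|^2.$$

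Sum (15) over $m\le k<m+B$, and then over $m\in M_j$. Each index $k$ occurs at most $B$ times, so

$$S_j\le2U_j+Q_i.$$

Next, $U_0=0$, and

$$\Phi(m,2B)=\Phi(m,B)+\Phi(m+B,B)+\Big\langle\sum_{k=m+B}^{m+2B-1}e_k,\ z_{m+B}-z_m\Big\rangle.$$

If $j<i-2$ and $m\in M_{j+1}$, then both $m$ and $m+B$ lie in $M_j$. The sum of errors above equals $E^{i-1}_{m+B,j}+E^i_{m+B,j}$. The Cauchy–Schwarz inequality gives

$$U_{j+1}\le U_j+\tfrac12(\lambda_{i-1,j}+\lambda_{i,j})\sqrt{S_j}.$$

Thus $s_i=\max_j\sqrt{S_j}$ satisfies $s_i^2\le(\Lambda_{i-1}+\Lambda_i)s_i+Q_i$, and hence

$$s_i\le\Lambda_{i-1}+\Lambda_i+\sqrt{Q_i}.\tag{16}$$

*(ii) Pairing the errors with the trajectory.* For $n\in\mathbb N\cup\{+\infty\}$ and $0\le j\le i-1$, set

$$R_j=2^{-j}\sum_{m\le n-2^j}\langle E^i_{m,j},z_m\rangle.$$

Only the indices $2^i-2^j<m<2^{i+1}$ contribute, and all sums are restricted to them. Note that $R_0=\sum_{k\in I_i,\,k<n}\langle e_k,z_k\rangle$.

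Let $j\le i-2$ and $B=2^j$. From $E^i_{m,j+1}=E^i_{m,j}+E^i_{m+B,j}$ we obtain

$$R_j-R_{j+1}=\frac1{2B}\sum_{m\le n-B}\langle E^i_{m,j},z_m-z_{m-B}\rangle+\frac1{2B}\sum_{n-2B<m\le n-B}\langle E^i_{m,j},z_m\rangle.$$

We bound these two terms, and $R_{i-1}$, by the Cauchy–Schwarz inequality.

- Every contributing $m$ satisfies $m-B\in M_j$, so the first term has absolute value at most $\lambda_{i,j}s_i/2$.
- The second term has at most $B$ summands, so its absolute value is at most $\lambda_{i,j}Z/2$. It is absent if $n=+\infty$.
- The sum $R_{i-1}$ has fewer than $3\cdot2^{i-1}$ terms, so $|R_{i-1}|\le2\lambda_{i,i-1}Z$.

Summing over $j$ yields

$$\Big|\sum_{k\in I_i}\langle e_k,z_k\rangle\Big|\le\Lambda_is_i+2\lambda_{i,i-1}Z,\qquad
\max_n\Big|\sum_{k\in I_i,\,k<n}\langle e_k,z_k\rangle\Big|\le\Lambda_is_i+3\Lambda_iZ.\tag{17}$$

*(iii) Conclusion.* By (5) and (16), $\sum_{i=2}^\nu\Lambda_is_i\le C(1+\sqrt{Q+Z})$.

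Let $n\le2^{\nu+1}$. We apply the first bound in (17) to the complete blocks before $n$, and the second to the last, incomplete block. The indices $k<4$ and the terms $e'_k$ contribute at most $CZ$. Therefore

$$\Big|\sum_{k<n}\langle\eta_k,z_k\rangle\Big|\le C(1+Z+\sqrt Q).$$

Summing (14) now gives $Z^2+cQ\le C(1+Z+\sqrt Q)$. So $Z$ and $Q$ are bounded independently of $\nu$. That is, $(z_n)$ is bounded and $\sum q_n<+\infty$.

Consequently (16) and (17) hold for all $i\ge2$ with $Z=\sup_k\|z_k\|$, and $\sum s_i^2<+\infty$. The sums over complete blocks in (17) are then absolutely summable in $i$, and those over incomplete blocks tend to $0$. Hence $\sum\langle\eta_k,z_k\rangle$ converges.

By (14), the bounded sequence

$$\|z_n\|^2-\sum_{k<n}\big(2\langle\eta_k,z_k\rangle+K\chi_k\big)$$

is nonincreasing. It converges, and so does $(\|z_n\|)$. $\square$

*Proof of Theorem 2.* On $\mathcal X\times\mathcal Y$, set

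$$P=\begin{pmatrix}\tau^{-1}I&-L^*\\-L&\sigma^{-1}I\end{pmatrix},\qquad\langle z,z'\rangle_P=\langle z,Pz'\rangle.$$

By (4), $\|\cdot\|_P$ is equivalent to the product norm, and $\|(x,y)\|_P^2\ge\kappa\|x\|^2$. We shall apply Lemma 3 with this inner product. Constants $C$ do not depend on the iteration indices.

*(i) Normalization.* Fix a solution $\hat z=(\hat x,\hat y)$ of (2). Replace $F$, $G$ and $H$ by

$$\begin{aligned}
x&\mapsto F(\hat x+x)-F(\hat x)-\langle\nabla F(\hat x),x\rangle,\\
x&\mapsto G(\hat x+x)-G(\hat x)+\langle\nabla F(\hat x)+L^*\hat y,x\rangle,\\
v&\mapsto H(L\hat x+v)-H(L\hat x)-\langle\hat y,v\rangle.
\end{aligned}$$

The sequence $(x_n,y_n)-\hat z$ obeys Algorithm 1 for these functions, with the same errors. Properties (S1) and (S2) are preserved. In steps (ii)–(v) we may thus assume that $\hat z=0$, and that $F$, $G$ and $H$ are nonnegative and vanish at $0$.

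*(ii) Form of the iteration.* Put

$$z_n=(x_n,y_n),\quad p_n=\tilde x_{n+1}-e_{G,n},\quad r_n=\tilde y_{n+1}-e_{H,n},\quad\delta_n=(p_n,r_n)-z_n.$$

The two proximal steps provide $g_n\in\partial G(p_n)$ and $v_n\in\partial H^*(r_n)$ such that

$$w_n:=\big(\nabla F(x_n)+g_n+L^*r_n,\ v_n-Lp_n\big)=-P\delta_n-(e_{F,n},-2Le_{G,n}).\tag{18}$$

Therefore

$$z_{n+1}-z_n=\rho_n\big(\delta_n+(e_{G,n},e_{H,n})\big)=-\rho_nP^{-1}w_n+\eta_n,\tag{19}$$

where

$$\eta_n=\rho_n\big((e_{G,n},e_{H,n})-P^{-1}(e_{F,n},-2Le_{G,n})\big)$$

is an admissible sequence. Define

$$\begin{aligned}
\chi_n&=\|e_{F,n}\|^2+\|e_{G,n}\|^2+\|e_{H,n}\|^2,\\
a_n&=\langle\nabla F(x_n),x_n\rangle+\langle g_n,p_n\rangle+\langle r_n,v_n\rangle,\\
q_n&=a_n+\|\delta_n\|_P^2+\chi_n.
\end{aligned}$$

The sequence $(\chi_n)$ is summable. Each of the three terms of $a_n$ is nonnegative, by monotonicity.

*(iii) Quantities controlled by $q_n$.* The Baillon–Haddad theorem gives $\|\nabla F(x_n)\|^2\le\beta a_n$. By (18) and (19), $\|w_n\|^2+\|z_{n+1}-z_n\|^2\le Cq_n$. We also have

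$$\|r_n\|^2\le Cq_n.\tag{20}$$

Indeed, under (S1), $r_n=\nabla H(v_n)$ and $\|r_n\|^2\le C\langle r_n,v_n\rangle$. Under (S2), $\|g_n\|^2\le C\langle g_n,p_n\rangle$, and the surjectivity of $L$ gives

$$\|r_n\|\le C\|L^*r_n\|\le C\big(\|w_n\|+\|\nabla F(x_n)\|+\|g_n\|\big).$$

This is the only use of (S1) or (S2).

*(iv) Verification of (14).* From the definition of $w_n$,

$$\langle w_n,z_n+\delta_n\rangle=a_n+\langle\nabla F(x_n),p_n-x_n\rangle.$$

With $\theta=\sqrt{\beta/(2\kappa)}<1$,

$$2|\langle\nabla F(x_n),p_n-x_n\rangle|\le2\sqrt{\beta a_n/\kappa}\,\|\delta_n\|_P\le\theta\big(2a_n+\|\delta_n\|_P^2\big).$$

Moreover, (18) and (19) give

$$-\langle w_n,\delta_n\rangle\ge\|\delta_n\|_P^2-C\sqrt{\chi_n}\,\|\delta_n\|_P,\qquad
\|z_{n+1}-z_n\|_P^2\le\rho_n\big(\|\delta_n\|_P+C\sqrt{\chi_n}\big)^2.$$

Combining these estimates,

$$\begin{aligned}
\|z_{n+1}\|_P^2-\|z_n\|_P^2-2\langle\eta_n,z_n\rangle_P
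&=-2\rho_n\langle w_n,z_n\rangle+\|z_{n+1}-z_n\|_P^2\\
&\le\rho_n\Big(-(1-\theta)\big(2a_n+\|\delta_n\|_P^2\big)+C\sqrt{\chi_n}\,\|\delta_n\|_P+C\chi_n\Big).
\end{aligned}$$

By Young's inequality, the right-hand side is at most $-cq_n+C\chi_n$, with $c=\underline\rho(1-\theta)/2$.

*(v) Verification of (15).* Since $G\ge0=G(0)$,

$$\langle g_k,p_m-p_k\rangle\le G(p_m)-G(p_k)\le G(p_m)\le\langle g_m,p_m\rangle.$$

The same argument applies to $F$, and to $H$ with $r_k\in\partial H(v_k)$. Adding the three inequalities gives

$$\langle\nabla F(x_k),x_m-x_k\rangle+\langle g_k,p_m-p_k\rangle+\langle r_k,v_m-v_k\rangle\le a_m.\tag{21}$$

Let $w'_n=v_n-Lp_n$ be the second component of $w_n$. Expanding $\langle w_k,z_m-z_k\rangle$ gives the left-hand side of (21) plus

$$\langle\nabla F(x_k),(p_m-x_m)-(p_k-x_k)\rangle+\langle r_m,w'_k\rangle-\langle r_k,w'_m\rangle-\langle w_k,\delta_m-\delta_k\rangle.$$

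By step (iii), every vector in these four products has squared norm at most $C(q_k+q_m)$. Hence $\langle w_k,z_m-z_k\rangle\le C(q_k+q_m)$. Inequality (15) now follows from

$$\|z_{k+1}-z_m\|_P^2=\|z_k-z_m\|_P^2+2\langle\eta_k,z_k-z_m\rangle_P+2\rho_k\langle w_k,z_m-z_k\rangle+\|z_{k+1}-z_k\|_P^2.$$

*(vi) Conclusion.* We apply Lemma 3 and return to the original variables. The distance $\|z_n-\hat z\|_P$ converges for every solution $\hat z$. Also $\delta_n\to0$ and $w_n\to0$, since these vectors are unaffected by the normalization.

The operator $M$ defining (2) is maximally monotone, as the sum of $\partial G\times\partial H^*$ and a monotone Lipschitz operator. We have

$$w_n+\big(\nabla F(p_n)-\nabla F(x_n),0\big)\in M(z_n+\delta_n),$$

and the left-hand side tends to $0$. So every weak sequential cluster point of $(z_n)$ solves (2), and Opial's lemma applies. $\square$

**Corollary 1.** *Assume (4), and (S1) or (S2).*

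*(a) If each of the three error sequences is pairwise orthogonal and satisfies (3), then Algorithm 1 converges weakly to a solution of (2).*

*(b) The same holds almost surely if $(\rho_n)$ is deterministic and each of the three error sequences is random, with*

$$\mathbb E\langle e_m,e_n\rangle=0\quad(m\ne n),\qquad\sum_{n\ge1}\mathbb E\|e_n\|^2\log^2n<+\infty.$$

*Proof.* Statement (a) is the deterministic case of (b). Form the numbers $\lambda_{i,j}$ for the sequence $(\rho_ne_n)$, and let $\mu_i^2=\sum_{k\in I_i}\rho_k^2\,\mathbb E\|e_k\|^2$.

Each index lies in exactly $2^j$ windows of length $2^j$. Hence $\mathbb E\lambda_{i,j}^2=\mu_i^2$ and $\mathbb E\Lambda_i^2\le i^2\mu_i^2$. By hypothesis $\sum i^2\mu_i^2<+\infty$, so $\sum\mu_i<+\infty$ by the Cauchy–Schwarz inequality. The series (5) thus has finite expectation, and Theorem 2 applies almost surely. $\square$

The problem in Theorem 1 satisfies (S1). It also satisfies (S2) if $L$ is surjective. Together with Corollary 1(a), this gives the announced threshold.

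**Corollary 2.** *Fix $\beta>0$, $L$ and parameters satisfying (4). Let $(e_n)$ be pairwise orthogonal in $\mathcal X$, with nonincreasing norms and closed span of infinite codimension. Take $e_{F,n}=e_n$ and $e_{G,n}=e_{H,n}=0$. Then Algorithm 1 converges weakly, for every problem satisfying (S1) and every starting point, if and only if (3) holds. If $L$ is surjective, the same equivalence holds with (S2) in place of (S1).*

## 5 Variants

Theorem 2 also holds for Algorithm 2 of [1], which updates the dual variable first. One changes the signs of the off-diagonal entries of $P$, and replaces $(e_{F,n},-2Le_{G,n})$ by $(e_{F,n}+2L^*e_{H,n},0)$ in (18) and in $\eta_n$. The rest of the proof is unchanged.

The parallel Algorithms 3 and 4 of [1] are these two methods in a product space. They are covered whenever the product problem satisfies (S1) or (S2).

The structural hypothesis of Theorem 2 cannot simply be removed, and neither half of (S2) suffices alone. The errors in the following example satisfy (3).

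**Proposition 1.** *Let $\frac12<a<\frac34$, $\tau\sigma<1$, $\rho_n=1$, $F=0$ and $e_{G,n}=e_{H,n}=0$. There is a problem with $G=0$ that satisfies (4) with $\beta=0$, together with pairwise orthogonal errors $\|e_{F,n}\|\le n^{-a}$, for which $(x_n)$ is unbounded. There is also such a problem with $L=I$ instead of $G=0$.*

*Proof.* Let $\mathcal K=\bigoplus_{i\ge i_0}\mathbb R^{2^i}$. In the $i$-th summand, set

$$N=2^i,\qquad R=\lfloor\sqrt N\rfloor,\qquad\theta_r=2\pi\min(r,R)/N\quad(1\le r\le N).$$

Let $D$ be the diagonal operator on $\mathcal K$ with entries $\sin\theta_r/\sqrt{\tau\sigma}$. Choose $i_0\ge6$ large enough that $\|D\|\le1$. Take $\mathcal X=\mathcal Y=\mathcal K$, $L=D$ and $G=0$, and let $H$ be the indicator function of $\{0\}$. Start from the solution $(0,0)$.

In each coordinate, the iteration is linear, with eigenvalues $\cos\theta_r\,e^{\pm\mathrm i\theta_r}$. An input $-\tau e_{F,n}=1$ contributes $1$ to $x_{n+1}$ and $\cos2\theta_r$ to $x_{n+2}$. It therefore contributes $\cos^{t-2}(\theta_r)\cos(t\theta_r)$ to $x_{n+t}$, for every $t\ge1$.

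The vectors $\big(\sqrt{2/N}\cos(t\theta_r)\big)_{t=1}^N$, for $1\le r\le R$, are orthonormal. Take them as the first $R$ columns of an orthogonal $N\times N$ matrix. For $n=2^{i+1}-t$ with $1\le t\le N$, let $e_{F,n}$ be $-(2N)^{-a}$ times the $t$-th row of this matrix, placed in the $i$-th summand. Set $e_{F,n}=0$ for $n<2^{i_0}$. These errors are pairwise orthogonal and have the required norms.

For $r\le R$, the $r$-th coordinate of $x_{2^{i+1}}$ in the $i$-th summand is

$$\tau(2N)^{-a}\sqrt{2/N}\sum_{t=1}^N\cos^{t-2}(\theta_r)\cos^2(t\theta_r)\ \ge\ \tau(2N)^{-a}\sqrt{N/2}\,\cos^N(2\pi/\sqrt N).$$

The last factor tends to $e^{-2\pi^2}$. Hence $\|x_{2^{i+1}}\|^2\ge cN^{3/2-2a}$ for some $c>0$, and this tends to $+\infty$.

For the second problem, take $\mathcal X=\mathcal Y=\mathcal K\oplus\mathcal K$ and $L=I$. Let $G$ be the indicator function of the range of the isometry

$$W:x\mapsto\big(Dx,(I-D^2)^{1/2}x\big),$$

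and let $H$ be that of $\{0\}\oplus\mathcal K$. With errors $We_{F,n}$, the iterates are $Wx_n$ and $(y_n,0)$, where $(x_n,y_n)$ are the iterates of the first problem. $\square$

Two questions are not settled here: the exact criterion for orthogonal errors whose norms are not monotone, and how far (5) can be weakened in a fixed finite dimension.
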